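# Graph Metanetworks Train a Linear Layer on Square Gaussian Data in $\tilde\Theta(n^{1/3})$ Gradient Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph metanetworks (GMNs) keep the parameters of a neural network on the edges of a graph and update them by message passing, so a narrow GMN can serve as a learned optimizer for a wide network. We determine how fast such an optimizer can be on a basic task: fitting an $n\times n$ linear layer to $n$ Gaussian examples with Gaussian labels, using full-batch gradients of the squared loss. Momentum, conjugate gradients and all per-parameter optimizers need $\Omega(n)$ steps to reach loss $1/n$. We construct a GMN of constant width, with $O(\log n)$-bit features and step-dependent weights, that reaches any inverse-polynomial loss in $O(n^{1/3}\log^4 n)$ steps with high probability. It uses the gradient evaluations themselves to move data between its edges. We prove that the exponent $1/3$ is optimal at this width and precision. If the output neurons can communicate only through the global feature, the optimal exponent is $2/3$. We obtain matching bounds, up to logarithms, for widths up to $n^{1/4}$.

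## 1 Introduction

A metanetwork takes the parameters of another network as its input. The graph metanetworks of Lim et al. (2024) do so through a *parameter graph*, which has a node for each neuron and an edge for each parameter. Their width need not grow with the network that they process. Lim et al. list learned optimization among the important applications left open by their work, and related architectures have been trained for this purpose (Kofinas et al., 2024; Zhou et al., 2024).

Existing theory does not say what the graph is worth to an optimizer. GMNs can simulate forward and backward passes (Lim et al., 2024; Kalogeropoulos et al., 2024), and they are universal on weights in general position (Dayan et al., 2026). Simulation gives no speedup, and universality lets the metanetwork grow with its input. We ask whether a GMN of *fixed* width can train a wide layer asymptotically faster than classical first-order methods, and by how much.

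We answer both questions for an $n\times n$ linear layer trained by full-batch least squares on $n$ Gaussian examples with Gaussian labels. The table gives the optimal number of gradient steps for reaching loss $1/n$, at a sufficiently large constant width and logarithmic precision. Throughout, tildes hide powers of $\log n$.

| Parts of the graph that carry state | Optimal number of steps |
|---|---|
| Edges and output nodes | $\tilde\Theta(n)$ |
| These and the global feature | $\tilde\Theta(n^{2/3})$ |
| These and the input nodes (a full GMN) | $\tilde\Theta(n^{1/3})$ |

Momentum, conjugate gradients, L-BFGS and Adam all need $\Omega(n)$ steps on this task. Message passing therefore gives a polynomial speedup, and each of the two added components changes the exponent.

The upper bound needs more bandwidth than the nodes of a narrow GMN appear to have. We find it in the gradient: a few evaluations can multiply by an arbitrary matrix of side nearly $\sqrt n$, even though every node holds only a constant number of scalars. The lower bound shows that no further polynomial saving is possible. It allows unlimited computation on the edges and output nodes, and it lets the remaining features be arbitrary functions of the data.

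## 2 Graph Metanetworks as Optimizers

**Motivation.** The $n$ output neurons of a linear layer solve $n$ regression problems with the same Hessian. A neuron working alone sees one Hessian-vector product per step, while the layer as a whole sees $n$. Dense linear algebra on the whole layer would finish after two gradient evaluations. A GMN can pool the neurons' information too, but only through its narrow node features.

**Overview of our approach.** A polynomial filter of degree $\tilde O(n/K)$ removes the error outside the $K$ flattest directions of the loss. Correcting those directions reduces to $O(\log n)$ multiplications by $K\times K$ matrices. At constant width, one multiplication takes $O(K^2)$ steps through the global feature, which leads to $n^{2/3}$. Broadcasting through the input and output nodes takes $O(K)$ steps, which leads to $n^{1/2}$. Routing the data through the gradient takes $\tilde O(K^2/n)$ steps when $K\ge\sqrt n$, and $K=n^{2/3}$ then gives $n^{1/3}$.

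### 2.1 The training problem and its parameter graph

Let $X\in\mathbb R^{n\times n}$ have independent $N(0,1/n)$ entries, with one example per row. The labels $Y\in\mathbb R^{n\times n}$ are *Gaussian* if $Y$ is an independent copy of $X$. Define

$$
L(W)=\tfrac1n\|XW-Y\|_F^2,\qquad A=X^\top X,\qquad B=X^\top Y,\qquad G(W)=AW-B .
$$

Thus $G$ is the gradient of $L$ up to a fixed factor, and $\mathbb E L(0)=1$ for Gaussian labels.

The parameter graph is complete bipartite, with $W_{ij}$ on the edge between input node $i$ and output node $j$. As in Lim et al. (2024), input and output nodes are labelled by their indices.

### 2.2 Formulating optimizers as GNNs

Let $v_i$, $\bar v_j$, $e_{ij}$ and $u$ be the input-node, output-node, edge and global features. Write $z_{ij}=(i,j,v_i,\bar v_j,e_{ij},u)$. A GMN layer performs the updates

$$
\begin{aligned}
v_i&\leftarrow \phi\Big(i,v_i,\sum_j\psi(z_{ij}),u\Big), &
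\bar v_j&\leftarrow \bar\phi\Big(j,\bar v_j,\sum_i\bar\psi(z_{ij}),u\Big),\\
e_{ij}&\leftarrow \phi^e(z_{ij}), &
u&\leftarrow \phi^u\Big(\sum_i v_i,\sum_j\bar v_j,\sum_{i,j}e_{ij},u\Big).
\end{aligned}
$$

An *optimizer* starts from $W_0=0$ and data-independent features. In step $t=0,\dots,T-1$, it writes $G(W_t)_{ij}$ into a coordinate of $e_{ij}$, applies one layer, and reads $(W_{t+1})_{ij}$ from a coordinate of $e_{ij}$. Features persist between steps. The update maps are measurable and may depend on $n$ and $t$, but not on the data. Only the final loss $L(W_T)$ is evaluated.

The optimizer has *width* $k$ if all features and messages have at most $k$ coordinates. It has *precision* $b$ if each feature coordinate takes values in a fixed set of at most $2^b$ numbers. We distinguish three nested classes.

- In a **local** optimizer, the $v_i$ and $u$ do not depend on the data. This communication pattern includes Adam, coordinatewise learned optimizers (Andrychowicz et al., 2016), and every method that treats the output neurons separately.
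- In a **global** optimizer, the $v_i$ do not depend on the data.
- A **full** optimizer is unrestricted.

## 3 Optimization Power of Graph Metanetworks

We first show that narrow GMNs can be fast. The labels may be arbitrary here.

**Theorem 1.** *Fix $a>0$ and let $1\le k\le n^{1/4}$. There are optimizers of width $O(k)$ and precision $O(\log n)$ such that, with probability $1-o(1)$ over $X$,*

$$
\|XW_T-Y\|_F\le n^{-a}\qquad\text{for every }Y\text{ with }\|Y\|_F\le 2n,
$$

*where*

1. *$T=O\big((n/k)^{1/3}\log^4 n\big)$ for a full optimizer;*
2. *$T=O\big((n^2/k)^{1/3}\log^2 n\big)$ for a global optimizer.*

*Each update map is a ReLU network with $O(k\log n)$ nonzero weights, followed by rounding.*

The proof is in Appendix A. The construction tolerates small errors in every operation, which lets it handle a nonlinear layer as well.

**Corollary 2.** *Let $a,k,X$ be as in Theorem 1, and let the optimizer instead receive gradients of $\frac12\|\tanh(XW)-Y\|_F^2$, where $|Y_{ij}|\le\frac12$. With probability $1-o(1)$, a full optimizer of width $O(k)$ and precision $O(\log n)$ reaches $\|\tanh(XW_T)-Y\|_F\le n^{-a}$ in $O((n/k)^{1/3}\log^5n)$ steps.*

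We return to the linear layer for the lower bound. An optimizer *shares $\sigma$ bits per step* if the values taken by $(v_1,\dots,v_n,u)$ during each step range over a fixed set of size at most $2^\sigma$. At width $k$ and precision $b$, we can take $\sigma=0$, $kb$ and $(n+1)kb$ for the three classes.

**Theorem 3.** *Let the labels be Gaussian. Suppose that an optimizer shares $\sigma\ge0$ bits per step, and that*

$$
T+1\le\min\Big\{\frac n{20},\ \frac1{12}\Big(\frac{n^2}{\sigma}\Big)^{1/3}\Big\}.
$$

*Then, with $m=\lfloor n/(20(T+1))\rfloor\ge1$,*

$$
\Pr\Big[L(W_T)\le \frac{e^{-4}}{T+1}\Big]\le e^{-2m^2}.
$$

*This remains true with randomization, with any number of layers per step, with edge and output-node features of unlimited width and precision, and with shared bits that are arbitrary functions of $(X,Y)$.*

Appendix B gives the proof. Its main step shows that $m$ output neurons, cut off from the others, reach a small loss with probability only $e^{-\Omega(m^2)}$. This survives a union bound over all messages that they could have received, as long as $\sigma T\lesssim n^2/T^2$.

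A *span method* chooses each column of $W_{t+1}$ in the span of the corresponding columns of $G(W_0),\dots,G(W_t)$. Its coefficients may be arbitrary real functions of the data. Examples are momentum with any schedule, conjugate gradients, and L-BFGS with a scalar initial matrix.

**Corollary 4.** *With Gaussian labels and $T+2\le n/20$, every span method has $L(W_T)>e^{-4}/(T+2)$ with probability at least $1-e^{-2}$.*

Combining the bounds determines the complexity of each class.

**Theorem 5.** *Fix $a>0$ and let the labels be Gaussian. There are constants $k_0,b_0$ for which the following holds. Let $k_0\le k\le n^{1/4}$, $b=\lceil b_0\log n\rceil$ and $n^{-a}\le\varepsilon\le1/200$. The least number of steps in which an optimizer of width $k$ and precision $b$ reaches $L(W_T)\le\varepsilon$ with probability at least $2/3$ is*

$$
\tilde\Theta\big(\min\{1/\varepsilon,\ T_*\}\big),\qquad
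T_*=\begin{cases} n&\text{for local optimizers,}\\ (n^2/k)^{1/3}&\text{for global optimizers,}\\ (n/k)^{1/3}&\text{for full optimizers.}\end{cases}
$$

Up to logarithms, the best attainable loss decays like $1/T$ until time $T_*$, and then drops below any fixed inverse polynomial.

## 4 Related Work

**Metanetworks.** The architecture is that of Lim et al. (2024). Dayan et al. (2026) characterize its approximation power for a fixed input architecture, and Ma et al. (2026) study the transfer of its predictions across widths. Those results do not bound the number of optimization steps. We know of no earlier matching bounds on the step complexity of GMN optimizers.

**Gradient complexity.** Pedregosa and Scieur (2020) derive average-case optimal momentum methods for random quadratics. Braverman et al. (2020) prove lower bounds for a single linear system by conditioning a Wishart matrix on adaptive queries. We use the same conditioning principle. Dereziński et al. (2026) obtain the optimal dependence on condition number and accuracy for a single system. Marsden et al. (2022) trade gradient queries against memory, and Kim et al. (2026) compare spectral optimizers with SGD on associative memory. Our problem has $n$ systems that share a matrix and a limited channel. Removing advice by a union bound over a multi-instance game is a standard device (see Chung et al., 2020). The new ingredient in our lower bound is a determinant moment estimate with the exponent needed for tightness.

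**Numerical linear algebra.** Our reduction to a $K\times K$ system combines Chebyshev filtering, deflation (Nicolaides, 1987) and Nyström approximation (see Frangella et al., 2023). Eberly et al. (2007) balance black-box products against block computations for matrix inversion. Building linear maps from fixed transforms and adjustable diagonals is familiar from structured layers (Moczulski et al., 2016). In our construction the unknown Hessian is the fixed transform, and the GMN finds the diagonals by message passing.

## 5 Conclusion

On square Gaussian least squares at high accuracy, a constant-width GMN reduces the number of gradient steps from about $n$ to about $n^{1/3}$. At logarithmic precision this is optimal, and the global feature without the input nodes gives the intermediate exponent $2/3$.

**Limitations.** We count gradient evaluations and make no claim about running time. The speedup appears only at small target losses, and it needs gradients of inverse-polynomial accuracy. The intermediate weights need not decrease the loss. We construct the optimizer and do not show that meta-training finds it. The construction uses neuron indices, which an equivariant GMN has for input and output neurons but not for hidden ones. Corollary 2 has no matching lower bound.

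**Future work.** Theorem 3 applies at every width, but we match it only for $k\le n^{1/4}$. The complexity at larger widths is open, as is the effect of minibatch noise or of training several layers together.

## References

- M. Andrychowicz et al. Learning to learn by gradient descent by gradient descent. NeurIPS, 2016.
- M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
- K.-M. Chung, S. Guo, Q. Liu, L. Qian. Tight quantum time-space tradeoffs for function inversion. FOCS, 2020.
- A. Dayan, Y. Eitan, H. Maron. On the expressive power of permutation-equivariant weight-space networks. arXiv:2602.01083, 2026.
- M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann, G. Villard. Faster inversion and other black box matrix computations using efficient block projections. ISSAC, 2007.
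- Z. Frangella, J. Tropp, M. Udell. Randomized Nyström preconditioning. SIAM J. Matrix Anal. Appl., 2023.
- I. Kalogeropoulos, G. Bouritsas, Y. Panagakis. Scale equivariant graph metanetworks. NeurIPS, 2024.
- J. Kim, E. Nichani, D. Wu, A. Bietti, J. Lee. Sharp capacity scaling of spectral optimizers in learning associative memory. arXiv:2603.26554, 2026.
- M. Kofinas et al. Graph neural networks for learning equivariant representations of neural networks. ICLR, 2024.
- D. Lim, H. Maron, M. Law, J. Lorraine, J. Lucas. Graph metanetworks for processing diverse neural architectures. ICLR, 2024. arXiv:2312.04501.
- Y. Ma, A. Dayan, Y. Eitan, H. Maron, S. Villar. Transferable graph metanetworks. arXiv:2610.00420, 2026.
- A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.
- M. Moczulski, M. Denil, J. Appleyard, N. de Freitas. ACDC: a structured efficient linear layer. ICLR, 2016.
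- R. Nicolaides. Deflation of conjugate gradients with applications to boundary value problems. SIAM J. Numer. Anal., 1987.
- F. Pedregosa, D. Scieur. Acceleration through spectral density estimation. ICML, 2020.
- M. Rudelson, R. Vershynin. Smallest singular value of a random rectangular matrix. Comm. Pure Appl. Math., 2009.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. Neural Networks, 2017.
- A. Zhou, C. Finn, J. Harrison. Universal neural functionals. NeurIPS, 2024.

## A Theory: Constructing the Optimizer

In this appendix $n$ is large, $\|\cdot\|$ is the operator norm, and $P_I$ is the coordinate projection onto $I\subseteq[n]$.

### A.1 Instructions and precision

A *register* is one coordinate of the edge features, viewed as an $n\times n$ matrix. At width $O(k)$, each of the following instructions takes $O(1)$ steps.

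1. Every edge performs $O(k)$ additions, multiplications and comparisons of its indices. This creates the identity matrix and its shifts, and it masks a register to intervals of rows or columns.
2. Every output node collects, or adds to its state, up to $k$ sums over its edges. In a full optimizer every input node can do the same. In a global or full optimizer, $u$ can collect $k$ sums over all edges.
3. A register $U$ is multiplied by $A$. For this, present $U$ as the next weight matrix and subtract $G(0)=-B$, which is stored in the first step.

Our programs are fixed lists of instructions. We let an adversary perturb every number written by an instruction by at most $\xi=n^{-C}$, where $C$ is chosen last. The symbol $\mathrm{poly}$ denotes a power of $n$ whose exponent may depend on $a$ but not on $C$.

All values will be bounded by $\mathrm{poly}$. The perturbations therefore cover rounding every feature and gradient entry to $O(\log n)$ bits. They also cover the use of ReLU networks. Additions, copies and integer comparisons are exact in such networks, and multiplication on $[-R,R]^2$ can be approximated within $\zeta$ using $O(\log(R/\zeta))$ weights (Yarotsky, 2017, Proposition 3).

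We will evaluate $g(A)U$ for polynomials $g$, where $0\preceq A\preceq9I$ and the quantities $\deg g$, $\max_{[0,9]}|g|$ and $\|U\|$ are at most $\mathrm{poly}$. Expand $g$ in the Chebyshev polynomials $\mathsf T_s(1-2x/9)$ and run their three-term recurrence. This takes $O(\deg g)$ steps and $O(1)$ registers. The coefficients are at most $2\max_{[0,9]}|g|$. A perturbation propagates through a Chebyshev polynomial of the second kind, of norm at most $\deg g+1$. The total error is thus $\mathrm{poly}\cdot\xi$.

### A.2 Properties of the Hessian

We use two published results, in which $c,c'>0$ are absolute constants.

- (Rudelson and Vershynin, 2009.) For an $N\times p$ standard Gaussian matrix $\Xi$ with $N\ge p$, and $t>0$,
$$
\Pr\big[s_{\min}(\Xi)\le t(\sqrt N-\sqrt{p-1})\big]\le(c't)^{N-p+1}+e^{-cN}.\tag{1}
$$
- (Matrix Chernoff; Tropp, 2012, Theorem 1.1.) Consider independent positive semidefinite $d\times d$ matrices of norm at most $R$ whose expected sum has spectrum in $[0.9,1.1]$. Their sum has spectrum in $[\frac12,\frac32]$ except with probability $2de^{-c/R}$.

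We also use the standard bound $\Pr[\|\Xi\|>3\sqrt N]\le e^{-N/2}$.

Fix an integer $0\le K\le n/4$. Let $\Omega\in\mathbb R^{n\times K}$ contain the first $K$ coordinate vectors. Let $V\in\mathbb R^{n\times K}$ contain orthonormal eigenvectors for the $K$ smallest eigenvalues of $A$. Set

$$
\delta=\Big(\frac{K+1}{n\log n}\Big)^2,\qquad r=\Big\lfloor\frac{\sqrt n}{\log n}\Big\rfloor .
$$

When $r$ divides $K$, split $[2K]$ into intervals of length $r$, called *blocks*. The *relay set* $\mathcal R$ consists of the last $\lfloor n/2\rfloor$ indices. For distinct blocks $I,J$, put $p_i=A_{I,i}\in\mathbb R^r$ and $q_i=A_{J,i}\in\mathbb R^r$, and define

$$
\mathcal F_{IJ}(M)=\frac{n^2}{|\mathcal R|}\sum_{i\in\mathcal R}(p_i^\top Mq_i)\,p_iq_i^\top,\qquad M\in\mathbb R^{r\times r}.
$$

**Lemma 1.** *The following hold with probability $1-o(1)$.*

- *(a) $n^{-3}I\preceq A\preceq9I$.*
- *(b) At most $K$ eigenvalues of $A$ are smaller than $\delta$.*
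- *(c) If $K\ge n^{1/3}$, then $\|(V^\top\Omega)^{-1}\|\le n^2$.*
- *(d) If $r$ divides $K$, then $\|M-\mathcal F_{IJ}(M)\|_F\le\frac12\|M\|_F$ for all distinct blocks $I,J$ and all $M$.*

*Proof.* For (a), use the norm bound and apply (1) to $\sqrt nX$ with $t=2/\sqrt n$.

For (b), delete $K$ columns of $X$ and apply (1) with $t=2/\log n$. Since $\sqrt n-\sqrt{n-K-1}\ge(K+1)/(2\sqrt n)$, the resulting principal submatrix of $A$ has smallest eigenvalue at least $\delta$. Cauchy interlacing gives (b).

For (c), rotational invariance makes the span of $V$ uniformly distributed. Up to a change of basis, $V$ has the law of $\Xi(\Xi^\top\Xi)^{-1/2}$ for a standard Gaussian $n\times K$ matrix $\Xi$. By (1) with $t=6/n$, with probability $1-o(1)$,

$$
s_{\min}(\Omega^\top V)\ge\frac{s_{\min}(\Omega^\top\Xi)}{\|\Xi\|}\ge\frac{3/(n\sqrt K)}{3\sqrt n}\ge n^{-2}.
$$

For (d), condition on the first $2K$ columns of $X$. By Bernstein's inequality and a union bound, we may assume that their Gram matrix differs from the identity by $O(\sqrt{\log n/n})$ in every entry. The principal submatrix of $A$ on $I\cup J$ is then within $O(r\sqrt{\log n/n})=o(1)$ of the identity in Frobenius norm.

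The vectors $\sqrt n(p_i,q_i)$, $i\in\mathcal R$, are independent centered Gaussians with this submatrix as their covariance. The Gaussian fourth-moment formula gives

$$
\mathbb E\,\mathcal F_{IJ}(M)=A_{II}MA_{JJ}+A_{IJ}M^\top A_{IJ}+\langle M,A_{IJ}\rangle A_{IJ}.
$$

Hence $\mathbb E\mathcal F_{IJ}$ is within $o(1)$ of the identity as an operator on $(\mathbb R^{r\times r},\|\cdot\|_F)$.

The operator $\mathcal F_{IJ}$ is the average of the independent rank-one operators $y_iy_i^\top$, where $y_i=n\,p_i\otimes q_i$. A chi-square tail bound gives $\|y_i\|\le3r$ except with probability $e^{-\Omega(r)}$. Discarding the terms that violate this bound changes the expectation by $o(1)$, by Cauchy–Schwarz. Matrix Chernoff now applies with $R=9r^2/|\mathcal R|=O(\log^{-2}n)$. The failure probability for one pair is $e^{-\Omega(\log^2n)}$, and there are at most $n^2$ pairs. ∎

### A.3 Multiplying matrices through the gradient

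**Lemma 2.** *Let the registers $M$ and $U$ have norm at most $\mathrm{poly}$, with $M$ supported on $[K]\times[K]$. At width $O(k)$, the product $MU$ can be computed with error $\mathrm{poly}\cdot\xi$*

1. *by a full optimizer in $O(K^2\log^3n/(nk))$ steps, if $r$ divides $K$, $K\ge rk$, and Lemma 1(a,d) holds;*
2. *by a global optimizer in $O(K^2/k)$ steps, if $K\ge k$.*

*Proof.* We begin with part 2. Fix a row $i\le K$ and an interval of at most $k$ indices $l\le K$. The global feature collects the entries $M_{il}$ as sums of masked registers. Edge $(l,j)$ forms $M_{il}U_{lj}$, output node $j$ sums these products, and edge $(i,j)$ adds the result to its output. There are $K\lceil K/k\rceil$ such rounds.

For part 1, first suppose that the rows of $M$ are supported in one half of $[2K]$ and its columns in the other half. Every row block $I$ then differs from every column block $J$. For a vector $d$ supported on $\mathcal R$,

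$$
\big(A\operatorname{Diag}(d)A\big)_{IJ}=\sum_{i\in\mathcal R}d_i\,p_iq_i^\top.\tag{2}
$$

We will find $d$ for which this is close to $M_{IJ}$, and store $d_i$ at input node $i$.

Divide the column blocks into batches of at most $k$ blocks. For each batch, first compute and store $U^J=AP_JU$ for every $J$ in the batch. Then process the row blocks $I$ one at a time.

To process $I$, let $E$ be the restriction of $M$ to the rows $I$ and the columns of the batch. Set $d^J=0$ for each $J$ in the batch. Repeat the following round $\lceil\log_2(1/\xi)\rceil$ times.

- Compute $AE$. For all $J$ in the batch at once, each relay node $i$ collects
$$
\Delta_i^J=\frac{n^2}{|\mathcal R|}\sum_{j\in J}(AE)_{ij}A_{ij}=\frac{n^2}{|\mathcal R|}\,p_i^\top E_{IJ}\,q_i
$$
and adds it to $d_i^J$. Other nodes use $\Delta_i^J=0$. The edges know $A_{ij}$ because $A$ is obtained by applying instruction 3 to the identity.
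- Form the register $Z$ with $Z_{ij}=\Delta^J_iA_{ij}$ when $j$ lies in a block $J$ of the batch, and zeros elsewhere. Replace $E$ by $E-P_IAZ$.

A round takes $O(1)$ steps. It replaces each $E_{IJ}$ by $E_{IJ}-\mathcal F_{IJ}(E_{IJ})$, and it preserves the identity

$$
M_{IJ}=E_{IJ}+\sum_{i\in\mathcal R}d_i^J\,p_iq_i^\top.\tag{3}
$$

By Lemma 1(d), it at least halves $\|E\|_F$. With perturbations, each round adds at most $\mathrm{poly}\cdot\xi$ to $\|E\|_F$ and to the defect in (3). Both are therefore at most $\mathrm{poly}\cdot\xi$ after the last round, and all values stay bounded by $\mathrm{poly}$.

Now add $P_IA\sum_J\operatorname{Diag}(d^J)U^J$ to the output. This takes $O(1)$ steps, because edge $(i,j)$ holds the numbers $U_{ij}^J$ and sees the numbers $d_i^J$. By (2) and (3), the added matrix is $\sum_JP_IMP_JU$ up to error $\mathrm{poly}\cdot\xi$. Summing over row blocks and batches gives $MU$. The number of steps is

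$$
O\Big(\Big\lceil\frac K{rk}\Big\rceil\Big(k+\frac Kr\log n\Big)\Big)=O\Big(\frac{K^2\log^3n}{nk}\Big).
$$

Finally, let $M$ be supported on $[K]\times[K]$. Let $\Pi$ have ones at the positions $(K+i,i)$ for $i\le K$, and zeros elsewhere. Then $MU=\Pi^\top((\Pi M)U)$, and all three products are of the kind just treated. ∎

### A.4 Proof of Theorem 1

Take $K=r\lceil(n^2k)^{1/3}/r\rceil$ for the full optimizer and $K=\lceil(nk)^{1/3}\rceil$ for the global one. Since $k\le n^{1/4}$, we have $K\ge rk$ in the first case and $K\ge k$ in the second. In both cases $n^{1/3}\le K\le n/4$. Assume the conclusions of Lemma 1, and set $\eta=n^{-a-10}$.

**The filter.** Define

$$
f(x)=\Big(1-\frac x9\Big)\left(\frac{\mathsf T_d\big(\frac{9+\delta-2x}{9-\delta}\big)}{\mathsf T_d\big(\frac{9+\delta}{9-\delta}\big)}\right)^2,\qquad h(x)=\frac{1-f(x)}x .
$$

Then $f(0)=1$ and $0\le f(x)\le1-x/9$ on $[0,9]$. Since $\mathsf T_d(1+x)\ge\frac12(1+\sqrt{2x})^d$ for $x\ge0$, some

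$$
d=O\big(\delta^{-1/2}\log(1/\eta)\big)=O\Big(\frac{n\log^2n}{K+1}\Big)
$$

gives $f\le\eta$ on $[\delta,9]$. The function $h$ is a polynomial, and Markov's inequality for derivatives gives $|h|=O(d^2)$ on $[0,9]$. The matrix $\Phi=f(A)$ satisfies $0\preceq\Phi\preceq(1-n^{-3}/9)I$. By Lemma 1(b), its norm on the orthogonal complement of $V$ is at most $\eta$.

**Reduction to a small system.** Let

$$
\widehat\Phi=\Phi\Omega(\Omega^\top\Phi\Omega+\eta I)^{-1}\Omega^\top\Phi .
$$

Completing the square shows that, for every $z$,

$$
z^\top(\Phi-\widehat\Phi)z=\min_y\big\{(z-\Omega y)^\top\Phi(z-\Omega y)+\eta\|y\|^2\big\}.
$$

The choice $y=(V^\top\Omega)^{-1}V^\top z$ has $\|y\|\le n^2\|z\|$ and makes $z-\Omega y$ orthogonal to $V$. Hence $0\preceq\Phi-\widehat\Phi\preceq5\eta n^4I$. In particular, $\|(I-\widehat\Phi)^{-1}\|\le9n^3$.

Our target is $\widehat W=h(A)(I-\widehat\Phi)^{-1}B$. It satisfies

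$$
A\widehat W-B=(\widehat\Phi-\Phi)(I-\widehat\Phi)^{-1}B .
$$

Using $\|X^{-1}\|\le n^{3/2}$ and $\|B\|_F\le6n$, we obtain

$$
\|X\widehat W-Y\|_F\le n^{3/2}\cdot5\eta n^4\cdot9n^3\cdot6n=270\,n^{-a-1/2}.\tag{4}
$$

By the Woodbury identity,

$$
\widehat W=h(A)\big(B+\Phi\Omega H^{-1}\Omega^\top\Phi B\big),\qquad H=\Omega^\top(\Phi-\Phi^2)\Omega+\eta I,\tag{5}
$$

and $\eta I\preceq H\preceq I$.

**The program.** Store $K\times K$ and $K\times n$ matrices in the top left of a register. Compute $M_0=I-H$ by applying $(f-f^2)(A)$ to $P_{[K]}$ and masking. Compute $U_0=\Omega^\top\Phi B$ in the same way. Using Lemma 2, iterate

$$
U_{s+1}=U_s+M_sU_s,\qquad M_{s+1}=M_s^2 .
$$

In exact arithmetic $U_s=(I-M_0^{2^s})H^{-1}U_0$. Stop at $s=\lceil2\log_2(1/\eta)\rceil$, when $\|M_0^{2^s}\|\le e^{-1/\eta}$. Two more polynomial evaluations then complete (5).

**Errors.** The exact values satisfy $\|M_s\|\le1$ and $\|U_s\|\le\|U_0\|/\eta\le\mathrm{poly}$. Let $\alpha_s$ and $\beta_s$ be the errors in $M_s$ and $U_s$. Both start at $\mathrm{poly}\cdot\xi$. Lemma 2 approximates the product of its actual inputs, so while both errors are at most one,

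$$
\alpha_{s+1}\le3\alpha_s+\mathrm{poly}\cdot\xi,\qquad
\beta_{s+1}\le3\beta_s+\mathrm{poly}\cdot(\alpha_s+\xi).
$$

There are $O(\log n)$ iterations, with a constant independent of $C$. All errors, including the error in (5), are therefore $\mathrm{poly}\cdot\xi$. For $C$ large enough, (4) gives $\|XW_T-Y\|_F\le n^{-a}$.

**Cost.** The polynomial evaluations take $O((n/K)\log^2n)$ steps. The products take $O(K^2\log^4n/(nk))$ steps for the full optimizer and $O(K^2\log n/k)$ for the global one. Substituting $K$ proves both bounds. Section A.1 gives the claims about precision and ReLU networks. ∎

### A.5 Proof of Corollary 2

The gradient is now $G(W)=X^\top g(XW,Y)$, where $g(z,y)=(\tanh z-y)\operatorname{sech}^2z$ acts entrywise. Uniformly for $|y|\le\frac12$, we have $g(z,y)=-y+z+O(z^2)$. Thus, for $\|U\|\le\mathrm{poly}$,

$$
\big\|\tau^{-1}\big(G(\tau U)-G(0)\big)-AU\big\|\le\mathrm{poly}\cdot\tau .
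$$

Taking $\tau$ to be a small inverse polynomial and increasing the precision by a constant factor implements instruction 3 within the allowed perturbation.

Run the program of Theorem 1 with accuracy exponent $a+2$ and with $G(W)$ in place of $B$. Since $\|g(XW,Y)\|_F\le2n$, it returns $\Delta$ with $\|X\Delta-g(XW,Y)\|_F\le n^{-a-2}$. The update $W\leftarrow W-\Delta$ therefore maps each entry $z$ of $XW$ to $z-g(z,y)$, up to error $n^{-a-2}$.

Let $z_*=\operatorname{artanh}y$, so that $|z_*|<0.6$. By the mean value theorem, for some $\zeta$ between $z$ and $z_*$,

$$
z-g(z,y)-z_*=(1-\operatorname{sech}^2\zeta\,\operatorname{sech}^2z)(z-z_*).
$$

When $|z-z_*|\le1$, the factor lies in $[0,1-\operatorname{sech}^42]$. Starting from zero, the iterates stay in this region, and $O(\log n)$ updates give $|z-z_*|=O(n^{-a-2})$ for every entry. The weights stay polynomially bounded by Lemma 1(a). Since $\tanh$ is 1-Lipschitz, the claim follows. ∎

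## B Theory: Lower Bounds and Optimality

### B.1 Moments of Gaussian determinants

**Lemma 3.** *Let $\Xi\in\mathbb R^{\nu\times m}$ have independent $N(0,1/\nu)$ entries, where $\nu\ge10m$, and let $p\in\{m,2m\}$.*

*(a) Let $C\succeq0$, $H\in\mathbb R^{\nu\times m}$ and $N\in\mathbb R^{m\times m}$ be fixed, with $\bar C=C+H^\top H+N^\top N\succ0$. Then*

$$
\mathbb E\det\big(C+(H+\Xi N)^\top(H+\Xi N)\big)^p\le(\det\bar C)^p\,e^{4mp^2/\nu}.
$$

*(b) $\mathbb E\det(\Xi^\top\Xi)^{-p}\le e^{10m^2p/\nu}$.*

*Proof.* (a) After a congruence we may assume $\bar C=I$. Then $\|N\|\le1$ and $\|H\|_F^2+\|N\|_F^2\le m$. For $M\succeq0$ we have $\det M\le e^{\operatorname{tr}M-m}$, so it suffices to bound

$$
\mathbb E\exp\Big(p\big(\|H+\Xi N\|_F^2-\|H\|_F^2-\|N\|_F^2\big)\Big).
$$

By rotational invariance we may take $N$ diagonal, and the expectation factors over columns. Consider a column $h$ of $H$ with corresponding diagonal entry $s$. Put $x=2ps^2/\nu\le\frac12$. The logarithm of this factor is

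$$
-\frac\nu2\log(1-x)+\frac{p\|h\|^2}{1-x}-ps^2-p\|h\|^2
\le\frac{\nu x^2}2+2px\|h\|^2
\le\frac{4p^2}\nu\big(s^2+\|h\|^2\big).
$$

Summing over columns proves (a).

(b) By Gram–Schmidt, the determinant is a product of independent variables $\chi^2_{\nu-l}/\nu$ for $0\le l<m$. Moreover $\mathbb E(\chi_d^2)^{-p}=\prod_{s=1}^p(d-2s)^{-1}$. The expectation is thus at most $(1-5m/\nu)^{-mp}\le e^{10m^2p/\nu}$. ∎

### B.2 A group of isolated output neurons

**Lemma 4.** *Let $20m(T+1)\le n$, and let $Y\in\mathbb R^{n\times m}$ have independent $N(0,1/n)$ entries, independent of $X$. A deterministic algorithm adaptively chooses $W_0=0,W_1,\dots,W_{T-1}\in\mathbb R^{n\times m}$, receives $X^\top(XW_t-Y)$ after each choice, and outputs $W_T$. Then $\ell=\frac1m\|XW_T-Y\|_F^2$ satisfies*

$$
\mathbb E\,\ell^{-m^2}\le\Big((T+1)\,e^{26m(T+1)/n}\Big)^{m^2}.
$$

*Proof.* We build a dual certificate for the loss and control its volume. All rank statements below hold almost surely. Condition on $Y$, and set $Z_0=Y(Y^\top Y)^{-1/2}$.

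**Revealing the data.** We maintain a subspace $R_t$ of dimension $tm$ that contains the columns of $W_0,\dots,W_t$, starting from $R_0=\{0\}$. Let $S_t=\operatorname{span}Z_0+XR_t$, which has dimension $(t+1)m$. At time $t$ we have revealed $X$ on $R_t$ and $X^\top$ on $S_t$. This determines the responses to $W_0,\dots,W_t$, and hence determines $W_{t+1}$.

The inductive claim is that, given this history, the block of $X$ from $R_t^\perp$ to $S_t^\perp$ has independent $N(0,1/n)$ entries in orthonormal bases determined by the history. It holds at $t=0$ by rotational invariance.

For $t<T$, choose $Q\in\mathbb R^{n\times m}$ with orthonormal columns orthogonal to $R_t$, so that $R_{t+1}=R_t\oplus\operatorname{span}Q$ contains the columns of $W_{t+1}$. Reveal, in this order,

$$
F=\operatorname{Proj}_{S_t^\perp}XQ,\qquad F'=\operatorname{Proj}_{R_{t+1}^\perp}X^\top F(F^\top F)^{-1/2}.
$$

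In suitable bases, this reveals $m$ columns of the hidden block and then $m$ rows of what remains. Each basis depends only on information already revealed, so the claim persists.

Put $\nu=n-(t+1)m\ge0.95n$. In coordinates on $S_t^\perp$ and $R_{t+1}^\perp$, the matrices $F$ and $F'$ are independent $\nu\times m$ Gaussians with entry variance $1/n$. Normalize them by setting $\Sigma=(n/\nu)F^\top F$ and $\Xi=-\sqrt{n/\nu}\,F'$.

**The certificate.** We maintain $Z_t\in\mathbb R^{n\times m}$ whose columns lie in $S_t$ and are orthogonal to $XR_t$, with $Z_t^\top Z_0=I$. Define

$$
H_t=X^\top Z_t,\qquad D=Q^\top H_t,\qquad H'=H_t-QD,\qquad Z_{t+1}=Z_t-F(F^\top F)^{-1}D .
$$

The first three matrices are known at time $t$. The required properties of $Z_{t+1}$ follow from $F\perp S_t$ and $(XQ)^\top F=F^\top F$. In particular, the columns of $H_{t+1}$ lie in $R_{t+1}^\perp$. With $N=\Sigma^{-1/2}D$, we obtain

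$$
Z_{t+1}^\top Z_{t+1}=Z_t^\top Z_t+\frac n\nu N^\top N,\qquad H_{t+1}=H'+\Xi N.\tag{6}
$$

Also $H_t^\top H_t=H'^\top H'+D^\top D$.

**The potential.** Let $\beta=n/(n-Tm)\ge n/\nu$, and define

$$
\Gamma_t=Z_t^\top Z_t+\beta(T-t)H_t^\top H_t\succeq I .
$$

Write $w=\beta(T-t)$ and $\Gamma^\circ=Z_t^\top Z_t+(w-\beta)H'^\top H'$. By (6),

$$
\Gamma_{t+1}\preceq Z_t^\top Z_t+\beta N^\top N+(w-\beta)(H'+\Xi N)^\top(H'+\Xi N).
$$

Condition on the history and on $F$. Lemma 3(a) gives

$$
\mathbb E_\Xi(\det\Gamma_{t+1})^m\le e^{4m^3/\nu}\det\big(\Gamma^\circ+wD^\top\Sigma^{-1}D\big)^m .
$$

With $M=wD(\Gamma^\circ)^{-1}D^\top\succeq0$, Sylvester's determinant identity gives

$$
\det\big(\Gamma^\circ+wD^\top\Sigma^{-1}D\big)=\det\Gamma^\circ\cdot\frac{\det(\Sigma+M)}{\det\Sigma}.
$$

By Cauchy–Schwarz and both parts of Lemma 3 with $p=2m$,

$$
\mathbb E_F\Big(\frac{\det(\Sigma+M)}{\det\Sigma}\Big)^m\le e^{18m^3/\nu}\det(I+M)^m .
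$$

Finally, $\det\Gamma^\circ\det(I+M)=\det(\Gamma^\circ+wD^\top D)\le\det\Gamma_t$. Since $22/\nu\le24/n$, we have shown

$$
\mathbb E\big[(\det\Gamma_{t+1})^m\mid\text{history at time }t\big]\le e^{24m^3/n}(\det\Gamma_t)^m .
$$

Initially $\Gamma_0=I+\beta TH_0^\top H_0$, and $H_0$ has independent $N(0,1/n)$ entries. One more use of Lemma 3(a) yields

$$
\mathbb E\big[(\det\Gamma_T)^m\mid Y\big]\le(1+\beta T)^{m^2}e^{(24T+4)m^3/n}.\tag{7}
$$

**From volume to loss.** Let $E=Y-XW_T$. The columns of $W_T$ lie in $R_T$, so $Z_T^\top E=(Y^\top Y)^{1/2}$. Projecting onto the columns of $Z_T$ and using $\Gamma_T=Z_T^\top Z_T$ gives

$$
E^\top E\succeq(Y^\top Y)^{1/2}\,\Gamma_T^{-1}\,(Y^\top Y)^{1/2}.
$$

By the arithmetic-geometric mean inequality,

$$
\ell^{-m^2}\le\det(E^\top E)^{-m}\le(\det\Gamma_T)^m\det(Y^\top Y)^{-m}.
$$

Take expectations using (7) and Lemma 3(b). Since $1+\beta T\le(T+1)e^{2Tm/n}$, the result is at most $(T+1)^{m^2}e^{(26T+14)m^3/n}$. ∎

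### B.3 Proof of Theorem 3 and Corollary 4

Fix the optimizer's randomness. Its *transcript* is the list of all values taken by $(v_1,\dots,v_n,u)$. There are at most $2^{\sigma T}$ possible transcripts.

Fix a set $J$ of $m$ output neurons and a possible transcript $\tau$. Run the updates of these neurons and their edges, substituting the values in $\tau$ for the shared features. A column of $G(W)$ depends only on $X$ and the corresponding columns of $W$ and $Y$. This run is therefore an algorithm of the kind in Lemma 4. Call its loss $\ell_{J,\tau}$.

Let $\ell_J$ be the average loss of the same neurons in the true run. It equals $\ell_{J,\tau}$ for the transcript that actually occurs, however that transcript was produced. Consequently

$$
\ell_J^{-m^2}\le\sum_\tau\ell_{J,\tau}^{-m^2}.
$$

The loss $L(W_T)$ is the average of $\ell_J$ over all $J$. Convexity of $x\mapsto x^{-m^2}$ and Lemma 4 give

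$$
\mathbb E\big[((T+1)L(W_T))^{-m^2}\big]\le2^{\sigma T}e^{26m^3(T+1)/n}\le2^{\sigma T}e^{1.3m^2}.
$$

We have $m\ge n/(40(T+1))$. The hypothesis then gives $\sigma T\le n^2/(1728(T+1)^2)\le m^2$, so the expectation is at most $e^{2m^2}$. By Markov's inequality,

$$
\Pr\big[(T+1)L(W_T)\le e^{-4}\big]\le e^{-4m^2}e^{2m^2}=e^{-2m^2}.
$$

Averaging over the optimizer's randomness proves Theorem 3. ∎

For Corollary 4, induction shows that column $j$ of a span method's output lies in $\operatorname{span}\{B_j,AB_j,\dots,A^{T-1}B_j\}$, where $B_j$ is column $j$ of $B$. An output node of unlimited width can learn $B_j,\dots,A^{T}B_j$ in $T+1$ steps and then minimize its own loss over this space. This optimizer shares no bits, and its loss is no larger than that of the span method. Apply Theorem 3 with $\sigma=0$ and $T+1$ steps. ∎

### B.4 Proof of Theorem 5

By Theorem 3, success with probability at least $2/3$ requires

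$$
T+1\ge\min\Big\{\frac{e^{-4}}\varepsilon,\ \frac n{20},\ \frac1{12}\Big(\frac{n^2}\sigma\Big)^{1/3}\Big\}.
$$

Substituting $\sigma=0$, $kb$ and $(n+1)kb$ gives the three lower bounds.

For the upper bounds, choose $k_0$ and $b_0$ to exceed the constants in the width and precision of Appendix A. Gaussian labels satisfy $\|Y\|_F\le2n$ with probability $1-o(1)$. Theorem 1, applied with $\lfloor k/k_0\rfloor$ in place of $k$, gives $\tilde O(T_*)$ steps for global and full optimizers.

The classes are nested, so it remains to give a local optimizer that takes $\tilde O(\min\{1/\varepsilon,n\})$ steps. Use the filter of Section A.4 with $K=\lfloor\varepsilon n/20\rfloor$, and output $W=h(A)B$. This needs no shared features, and its number of steps is

$$
O\Big(\frac{n\log^2n}{K+1}\Big)=O\big(\min\{1/\varepsilon,n\}\log^2n\big).
$$

The residual is $Y-XW=f(XX^\top)Y$. On the event of Lemma 1(a,b),

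$$
\mathbb E_YL(W)=\frac1n\operatorname{tr}f(A)^2\le\frac Kn+\eta^2\le\frac\varepsilon{10}.
$$

Thus $L(W)\le\varepsilon/2$ with probability at least $0.8-o(1)$. Rounding changes the residual by $\mathrm{poly}\cdot\xi$, which keeps the loss below $\varepsilon$ when $b_0$ is large enough. ∎
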